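\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\usepackage[margin=0.9in]{geometry}

\newcommand{\zset}{\mathbb Z}
\newcommand{\rset}{\mathbb R}
\newcommand{\hset}{\mathbb H}
\newcommand{\mm}{{\mathbf m}}
\newcommand{\One}{{\mathbf 1}}
\newcommand{\ep}{{\varepsilon}}
\newcommand{\oep}{\overline{\ep}}
\newcommand{\nae}{\mathrm{NAE}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Span}{span}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\begin{document}
\title{Hadamard Extensions and the Limits of the NAE Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Color the entries in each row of a real matrix according to their values. Gordon and Schulman found inequalities on this coloring, the NAE condition, which force the Hadamard extension of the matrix to have full column rank. We show that recognizing the colorings that force full rank is coNP-hard even when those inequalities fail by at most $6$, and is complete for the universal theory of the reals even with four colors per row. The problem takes polynomial time when the inequalities fail by at most $1$, or with three colors per row. The first lower bound carries over to identifiability of mixtures of product distributions.
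\end{abstract}

\section{Introduction}\label{sec:intro}
Write $u\odot v$ for the entrywise product of $u,v\in\rset^k$, and $\One$ for the all-ones vector. Let $\mm$ be a real $n\times k$ matrix, with rows $\mm_i$ and entries $\mm_i^j$. Its \emph{Hadamard extension} $\hset(\mm)$ is the $2^n\times k$ matrix whose rows are
\[ \mm_S=\bigodot_{i\in S}\mm_i\qquad (S\subseteq[n],\quad \mm_\emptyset=\One). \]

\begin{defn}
A \emph{coloring} $\chi$ specifies for each of $n$ rows a partition of $[k]$ into color classes. A matrix $\mm$ \emph{realizes} $\chi$ if $\mm_i^j=\mm_i^{j'}$ holds exactly when $j,j'$ share a class in row $i$. A row is \emph{separated} if its classes are singletons. The coloring is \emph{forcing} if $\rank\hset(\mm)=k$ for every realization $\mm$.
\end{defn}

For a nonempty set $C$ of columns, let $\nae(C)$ be the set of rows that have more than one color on $C$. Put
\[ \ep(C)=|\nae(C)|-|C|,\qquad \oep(\chi)=\min_{C\ne\emptyset}\ep(C). \]
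Gordon and Schulman~\cite{GS} asked for a condition that makes a coloring forcing, and proved that the \emph{NAE condition} $\oep(\chi)\ge-1$ is one. Their reason for asking was the identification of mixture models, to which we return in Section~\ref{sec:motivation}. They also noted that the condition is not necessary. It is natural to look for an exact criterion, at least in two restricted settings:

(1) Can one recognize the forcing colorings among those that miss the NAE condition by a bounded amount?

(2) Can one recognize them among those with a bounded number of colors in each row?

Our main result, proved in Sections~\ref{sec:curves} and~\ref{sec:planar}, answers the first question.

\begin{theorem}\label{thm:seven}
It is coNP-hard to decide whether a coloring $\chi$ is forcing, even if $\oep(\chi)=-7$, all but four rows are separated, and no color class has more than three elements.
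\end{theorem}

Thus, unless $\mathrm{NP}=\mathrm{coNP}$, every sufficient condition that has certificates checkable in polynomial time overlooks infinitely many forcing colorings with $\oep=-7$.

For the second question we locate the threshold exactly, in Section~\ref{sec:four}. The class $\exists\rset$ consists of the problems reducible in polynomial time to the existential theory of the reals, and $\forall\rset\supseteq\mathrm{coNP}$ consists of their complements~\cite{SS}.

\begin{theorem}\label{thm:four}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If every row of $\chi$ has at most three colors, then $\rank\hset(\mm)$ is the same for all realizations, and can be computed in polynomial time.
\item For every $F\in\zset[\lambda_1,\ldots,\lambda_r]$ there is a coloring, with four colors in each of $r$ rows and at most three in the others, having the following property. Let $\lambda_h\in\rset-\{0,1\}$ be the cross-ratio of the four values, taken in a fixed order, in the $h$th of these rows of a realization $\mm$. Then $\rank\hset(\mm)<k$ iff $F(\lambda_1,\ldots,\lambda_r)=0$.
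\item Deciding whether a coloring is forcing is $\forall\rset$-complete, even with at most four colors per row.
\end{enumerate}
\end{theorem}

For example, $F=\lambda^2-2$ gives a coloring that is not forcing, although all its rational realizations have full rank.

Some improvement on~\cite{GS} is nevertheless possible, as we show in Section~\ref{sec:positive}. Call two rows \emph{compatible on $C$} if they induce the same partition of $C$, or if a class of one and a class of the other together cover $C$.

\begin{theorem}\label{thm:pos}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item A coloring with $\oep\ge-2$ fails to be forcing iff there is a set $C$ with $\ep(C)=-2$ on which every two rows are compatible. This can be tested in polynomial time.
\item Every forcing coloring has a forcing restriction to at most $k-1$ rows.
\end{enumerate}
\end{theorem}

The two rows $12|34$ and $13|24$, for instance, violate the NAE condition but are forcing by (a). In~\cite{GS} the bound in (b) is proved for a single matrix, and for colorings that satisfy the NAE condition. Here one set of rows serves all realizations of an arbitrary forcing coloring. Theorems~\ref{thm:seven} and~\ref{thm:pos}(a) leave open the complexity at $\oep=-3,\ldots,-6$.

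The closest earlier results give sharp counting bounds. The splitting theorem of Lovitz and Petrov~\cite{LP} extends the NAE theorem to tensor factors of any dimension. Li and Liu~\cite{LL} derive partially symmetric versions from the Kneser theorem of Mirandola and Z\'emor~\cite{MZ}. Ballico~\cite{Ballico} classifies minimal dependencies among at most five product tensors. The examples in~\cite{Ballico,LP,LL} show that the constants in the counting bounds cannot be relaxed, but leave room for finer criteria that use more of the coloring. Theorems~\ref{thm:seven} and~\ref{thm:four} limit all such criteria. We know of no previous hardness result for this problem.

\section{Hadamard Extensions along Rational Curves}\label{sec:curves}
Column $j$ of $\hset(\mm)$ lists the coefficients of the multilinear polynomial
\begin{equation}\label{eq:poly} \prod_{i=1}^n(1+\mm_i^j\xi_i). \end{equation}
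So a realization assigns to each color of row $i$ a \emph{factor} in $\Span(1,\xi_i)$, and different colors get non-proportional factors.

\begin{lemma}\label{lem:mobius}
The rank of the products~\eqref{eq:poly} is unchanged by rescaling factors by nonzero reals, or by applying an invertible linear map of $\Span(1,\xi_i)$ to all the factors of row $i$. In particular, $\rank\hset(\mm)$ is unchanged when a real M\"obius map, finite on the entries of a row, is applied to that row.
\end{lemma}
\begin{proof}
The first operation rescales columns. The second applies one invertible linear map to all the columns, regarded as elements of $\bigotimes_i\Span(1,\xi_i)$. A M\"obius map is a combination of the two.
\end{proof}

The standard source of dependencies is a curve of low degree (compare~\cite{Ballico,Derksen}).

\begin{lemma}\label{lem:curve}
Let $f_i=P_i/Q_i$, where $P_i,Q_i$ are real polynomials of degree at most $d_i$. Put $Q=\prod_iQ_i$ and $K=2+\sum_id_i$. Let $s_1,\ldots,s_K$ be distinct reals at which $Q\ne0$, and let $\mm_i^j=f_i(s_j)$. Then $\hset(\mm)w=0$ for
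\[ w_j=Q(s_j)\Big/\prod_{l\ne j}(s_j-s_l). \]
\end{lemma}
\begin{proof}
For each $S$, the function $Q\prod_{i\in S}f_i$ is a polynomial of degree at most $K-2$. By Lagrange interpolation at the $s_j$, its coefficient in degree $K-1$ is $\mm_S\cdot w$.
\end{proof}

We need colorings for which every dependency arises in this way. Call a coloring \emph{rigid} if it has $k-11$ separated rows, which we assign \emph{degree} $1$, and four further rows, assigned degrees $2,2,2,3$, and if each row of degree $d$ has at least $20$ classes of size exactly $d$. These are its \emph{full} classes. Note that the degrees sum to $k-2$, and that $k\ge60$.

\begin{lemma}\label{lem:rigid}
Let $\mm$ realize a rigid coloring, let $t$ be one of its separated rows, and suppose $\rank\hset(\mm)<k$. Then each row $x$ of degree $d$ satisfies $x_j=f(t_j)$ for all $j$, for some real rational function $f$ of degree exactly $d$.
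\end{lemma}
\begin{proof}
For columns $j\ne j'$, a \emph{selection} for $j,j'$ is a choice of one full class in every row, such that the chosen classes partition $[k]-\{j,j'\}$.

Any choice of disjoint full classes in some of the rows, avoiding $j,j'$ and covering at most six columns, extends to a selection. To see this, treat the remaining rows of degree $2$ and $3$ first. At each step at most $2+6+9<20$ columns must be avoided, and each of them rules out at most one class. Afterwards the uncovered columns other than $j,j'$ are exactly as numerous as the unused separated rows.

Given a selection, let $c_i$ be the value of row $i$ on its chosen class, and set
\[ g=\bigodot_i(\mm_i-c_i\One). \]
(Product test vectors of this kind are used for separated rows in~\cite{GJMRS}.) The vector $g$ lies in the row space of $\hset(\mm)$ and has support exactly $\{j,j'\}$. Fix $w\ne0$ with $\hset(\mm)w=0$. Then $w_jg_j+w_{j'}g_{j'}=0$. Since every pair has a selection, no entry of $w$ is zero, and
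\begin{equation}\label{eq:ratio} g_j/g_{j'}=-w_{j'}/w_j\quad\text{for every selection for $j,j'$.} \end{equation}

Now let $x$ have degree $d$, and suppose for the moment that $d$ other rows are equal to $t$. Take two full classes $A,B$ of $x$, with values $a\ne b$. Put $P_A(z)=\prod_{l\in A}(z-t_l)$ and define $P_B$ likewise. For distinct $j,j'\notin A\cup B$, take a selection in which $x$ chooses $A$ and the $d$ copies of $t$ choose the elements of $B$. Exchanging $A$ and $B$ in these $d+1$ rows gives a second selection. Compare the two using~\eqref{eq:ratio}. The factors from the other rows cancel, and we find a constant $\kappa\ne0$ such that
\[ (x_j-a)P_B(t_j)=\kappa\,(x_j-b)P_A(t_j) \]
for all $j\notin A\cup B$. This also holds on $A\cup B$, where both sides vanish. Set
\[ f=\frac{aP_B-\kappa bP_A}{P_B-\kappa P_A}. \]
The numerator and denominator span the same space as $P_A$ and $P_B$, which are coprime of degree $d$. So they have no common zero, $\deg f=d$, and $x_j=f(t_j)$ for every $j$.

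For $d=1$ the supposition is met by $t$ itself, so every other separated row is a M\"obius image of $t$. By Lemma~\ref{lem:mobius} we may replace all of them by $t$ and still have rank less than $k$. The new matrix meets the supposition for the four remaining rows, which have not changed.
\end{proof}

\section{From Planar Graphs to Colorings: Proof of Theorem~\ref{thm:seven}}\label{sec:planar}
It is NP-hard to decide whether a planar graph $G=(V,E)$ is $3$-colorable~\cite{GJS}. Adding bridges if necessary, assume $G$ is connected and has an edge. We will construct in polynomial time a coloring $\chi_G$, of the form stated in the theorem, such that: \textit{$G$ is $3$-colorable iff $\chi_G$ is not forcing.}

The plan is to make the row of degree $3$ act as a threefold cover, and the rows of degree $2$ act as reflections. Each vertex of $G$ occupies a region of a lattice. The reflections keep a region on a single sheet of the cover, and overlapping regions must use different sheets.

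\paragraph{The construction.}
Let $\Gamma$ be the hexagonal lattice, presented as follows. Its vertices are the $p\in\zset^3$ with $|p|:=p_1+p_2+p_3\in\{0,1\}$. Whenever $|p|=0$, an edge of \emph{type} $i\in\{1,2,3\}$ joins $p$ to $p+e_i$. Every vertex meets one edge of each type. The projection $p\mapsto(p_1,p_2)$ contracts the edges of type $3$, and maps the other edges bijectively to those of the square grid $\zset^2$. So preimages of connected sets are connected. Let
\[ T_*=\{p\in\Gamma: -2\le p_1,p_2\le2\}. \]
This set has $50$ vertices and spans at least $20$ edges of each type. Say that two sets \emph{touch} if they intersect or are joined by an edge.

\begin{lemma}\label{lem:draw}
One can compute in polynomial time connected sets $T_v\subseteq\Gamma$ $(v\in V)$, each with at least three vertices and none touching $T_*$, with the following properties. If $uv\in E$ then $T_u\cap T_v\ne\emptyset$. If $u\neq v$ and $uv\notin E$ then $T_u,T_v$ do not touch. No vertex lies in three of the sets.
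\end{lemma}
\begin{proof}
A planar graph has a visibility representation, computable in polynomial time~\cite{RT,TT}. In it the vertices are disjoint horizontal segments, each edge is a vertical segment joining the segments of its ends, the interior of an edge segment meets no other segment, and all endpoints have integer coordinates of size $O(|V|)$. Double all coordinates, and translate the drawing by an even vector so that it misses $[-3,3]^2$.

Let $S_v$ consist of the lattice points on the segment of $v$ and in the interiors of the segments of edges at $v$. It is connected and has at least two points. For $u\ne v$, the set $S_u\cap S_v$ consists of the interior lattice points of the segment $uv$ if that edge exists, and is empty otherwise. Of two adjacent lattice points in the drawing, one has exactly one odd coordinate. It is interior to a segment, and the other point lies on the same segment. So $S_u,S_v$ touch only if $u=v$ or $uv\in E$. Take $T_v$ to be the preimage of $S_v$ in $\Gamma$.
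\end{proof}

Let $G^+$ be $G$ together with a disjoint triangle $o_1o_2o_3$, and put $T_{o_1}=T_{o_2}=T_{o_3}=T_*$. The columns of $\chi_G$ are the pairs $(v,p)$ with $v$ a vertex of $G^+$ and $p\in T_v$. Let $k$ be their number. The rows are:
\begin{itemize}
\item a row $x_0$, in which $(v,p)$ has color $p$;
\item for $i=1,2,3$, a row $x_i$, in which distinct columns $(v,p),(v',p')$ share a color iff $v=v'$ and $pp'$ is an edge of type $i$;
\item $k-11$ separated rows.
\end{itemize}
The columns over $T_*$ make $\chi_G$ rigid, with $x_0$ of degree $3$. No class has more than three elements. Hence all $k-7$ rows are nonconstant on any $C$ with $|C|\ge4$, and $\ep(C)=k-7-|C|$. Smaller sets have $\ep\ge-1$. Thus $\oep(\chi_G)=-7$.

\begin{lemma}\label{lem:complete}
If $G$ is $3$-colorable then $\chi_G$ is not forcing.
\end{lemma}
\begin{proof}
Let $\gamma$ label the vertices of $G^+$ by $0,1,2$, with different labels on adjacent vertices. Choose reals $\theta_0$ and $\alpha=(\alpha_1,\alpha_2,\alpha_3)$ so that $\pi,\theta_0,\alpha_1,\alpha_2,\alpha_3$ are linearly independent over $\mathbb Q$. Give column $(v,p)$ the angle
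\[ \theta=(-1)^{|p|}\Big(\theta_0+\frac{\pi}{3}\gamma(v)-p\cdot\alpha\Big). \]
This is not a rational multiple of $\pi$. Put $t=\tan\theta$ in each separated row, and in the other rows put
\begin{equation}\label{eq:f}
f_0(t)=\frac{3t-t^3}{1-3t^2}=\tan3\theta,\qquad
f_i(t)=\frac{(1-t^2)\cos\alpha_i+2t\sin\alpha_i}{1+t^2}=\cos(2\theta-\alpha_i).
\end{equation}
To check that this realizes $\chi_G$, take columns $(v,p),(v',p')$ with angles $\theta,\theta'$. By Lemma~\ref{lem:draw}, if $T_v,T_{v'}$ touch and $\gamma(v)=\gamma(v')$, then $v=v'$.

The columns agree in row $x_0$ iff $\theta\equiv\theta'\pmod{\pi/3}$. By linear independence this means $p=p'$. They agree in $t$ iff $\theta\equiv\theta'\pmod\pi$. This means $p=p'$ and $\gamma(v)=\gamma(v')$, so the columns are the same.

Distinct columns therefore agree in row $x_i$, $i\geq1$, iff $\theta+\theta'\equiv\alpha_i\pmod\pi$. The coefficient of $\theta_0$ requires $|p|\ne|p'|$, say $|p|=0$. The congruence then says that $p'=p+e_i$ and $\gamma(v)=\gamma(v')$, that is, $p'=p+e_i$ and $v=v'$.

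So we have a realization of $\chi_G$. Its degrees sum to $k-2$, and Lemma~\ref{lem:curve} gives a dependency.
\end{proof}

\begin{lemma}\label{lem:sound}
If $\chi_G$ is not forcing then $G$ is $3$-colorable.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:rigid} there are distinct reals $t(v,p)$, and rational functions $f_0,f_1,f_2,f_3$ of degrees $3,2,2,2$, such that $f_i(t)$ realizes row $x_i$. Regard these functions as maps of the Riemann sphere. For $i\ge1$ let $\sigma_i$ be the M\"obius involution that exchanges the two points in each fiber of $f_i$. Then
\begin{equation}\label{eq:sigma}
t(v,q)=\sigma_i\big(t(v,p)\big)\quad\text{whenever $pq$ is an edge of type $i$ within $T_v$.}
\end{equation}

\emph{Step 1: each $\sigma_i$ permutes the critical points of $f_0$.} For $p\in T_*$, the three points $t(o_1,p),t(o_2,p),t(o_3,p)$ form an entire fiber $\Phi_p$ of $f_0$. Take an edge $pq$ of type $i$ in $T_*$. By~\eqref{eq:sigma}, $\sigma_i$ exchanges $\Phi_p$ and $\Phi_q$. Follow $f_0$ by a M\"obius map to obtain a function $h$ with simple zeros on $\Phi_p$ and simple poles on $\Phi_q$. The product $h\cdot(h\circ\sigma_i)$ has no zeros or poles, so it is a nonzero constant. Hence $f_0$, $h$ and $h\circ\sigma_i$ all have the same critical points.

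\emph{Step 2: in a suitable coordinate, $f_0$ has the fibers of $z^3$.} A rational map of degree $3$ has four critical points counted with multiplicity, each of multiplicity at most $2$. Suppose at least three are distinct. A M\"obius map that fixes three points is the identity, so by Step~1 the group generated by the $\sigma_i$ has at most $4!=24$ elements. But by~\eqref{eq:sigma} the $50$ points $t(o_1,p)$ lie in one orbit of this group. So there are exactly two critical points, each of local degree $3$. Choose a complex M\"obius coordinate $z$ in which they are $0$ and $\infty$. Then $f_0$ is a M\"obius function of $z^3$. Write $z(v,p)$ for the new coordinate of $t(v,p)$.

\emph{Step 3: $\sigma_i(z)=c_i/z$ with $c_i\ne0$.} The only other M\"obius involution that preserves $\{0,\infty\}$ is $z\mapsto-z$, and it commutes with all such involutions. However, for $l\ne i$ the path
\[ 0,\quad e_i,\quad e_i-e_l,\quad 2e_i-e_l,\quad 2e_i-2e_l \]
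lies in $T_*$ and has types $i,l,i,l$. Its ends are distinct, so $(\sigma_l\sigma_i)^2$ moves $t(o_1,0)$. Hence $\sigma_i$ and $\sigma_l$ do not commute.

\emph{Step 4: the labels.} No $z(v,p)$ is $0$ or $\infty$. Otherwise~\eqref{eq:sigma} would put all the $|T_v|\ge3$ distinct points $z(v,\cdot)$ in $\{0,\infty\}$. Define
\[ \zeta(v,p)=z(v,p)^{(-1)^{|p|}}\,c_1^{p_1}c_2^{p_2}c_3^{p_3}. \]
Along an edge of $T_v$ we have $z(v,p+e_i)=c_i/z(v,p)$, so $\zeta$ does not change. Thus $\zeta(v,p)=\zeta_v$ depends only on $v$.

For $uv\in E$ pick $p\in T_u\cap T_v$. The numbers $z(u,p)$ and $z(v,p)$ are distinct. They have the same cube, since the two columns share a color in row $x_0$. So $\zeta_u\ne\zeta_v$ and $\zeta_u^3=\zeta_v^3$. As $G$ is connected, the $\zeta_v$ $(v\in V)$ are all cube roots of one number, and $v\mapsto\zeta_v$ is a proper $3$-coloring of $G$.
\end{proof}

Lemmas~\ref{lem:complete} and~\ref{lem:sound} prove Theorem~\ref{thm:seven}. \qed

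\section{Three Colors and Four: Proof of Theorem~\ref{thm:four}}\label{sec:four}
Three pairwise independent vectors in a plane can be carried to any other three by a linear map and rescaling. So by Lemma~\ref{lem:mobius}, the factors of a row with at most three colors may be taken from
\[ 1,\qquad \xi,\qquad 1+\xi, \]
in any prescribed order. If the row has a fourth color, its factor becomes $\lambda+\xi$, where $\lambda$ is the cross-ratio of the four values. Every $\lambda\in\rset-\{0,1\}$ occurs, independently in different rows. We also use the identity
\begin{equation}\label{eq:gram}
\big(\hset(\mm)^\top\hset(\mm)\big)_{jj'}=\prod_i\big(1+\mm_i^j\mm_i^{j'}\big).
\end{equation}

\begin{proof}[Proof of (a)]
After normalization all realizations give the same products. To compute the rank, realize the coloring with entries $0,1,2$ and find the rank of the $k\times k$ integer matrix~\eqref{eq:gram}.
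\end{proof}

For (b) we express a computation of $F$ as a triangular linear system. This is a familiar device for matrices with variable entries~\cite{Valiant,BFS}. What has to be added is a way to impose the system through colors alone.

\begin{proof}[Proof of (b)]
Compute $F$ by a program $z_0=1,z_1,\ldots,z_L=F(\lambda)$, $L\ge1$, whose steps have the forms in the left column below, with $u,u'<v$ and $u\ne u'$. These steps suffice for copying, addition, subtraction and multiplication by $\lambda_h$. By inserting extra steps, arrange that every $\lambda_h$ is used. Arrange also that the input $z_u$ of each multiplication is produced by a negation and is used in no other step.

The coloring has a row with variable $\xi_v$ for each $z_v$, and a row with variable $\eta_h$ for each $\lambda_h$. We specify a column by writing it as a product of normalized factors, an omitted row having factor $1$. Each step contributes the following columns:
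\[
\begin{array}{l|l}
\text{step}&\text{columns}\\ \hline
z_v=-z_u&(1+\xi_u)(1+\xi_v)\\
z_v=-z_u-z_{u'}&(1+\xi_u)(1+\xi_{u'})(1+\xi_v)\\
z_v=(\lambda_h-1)z_u&\xi_u(\lambda_h+\eta_h)\quad\text{and}\quad(1+\xi_u)(1+\eta_h)(1+\xi_v)
\end{array}
\]
Call a monomial \emph{live} if it is some $\xi_v$, or is $\xi_u\eta_h$ for a step that multiplies $z_u$ by $\lambda_h-1$. Call every other monomial in the expansions of the step columns \emph{dead}. Add each dead monomial as a column, and finally add the column $\xi_L$. The rows $\xi_v$ have at most three colors. The rows $\eta_h$ have exactly four, since $1$ and $\eta_h$ are dead.

Modulo the dead monomials, the step columns in the table are
\[ \xi_v+\xi_u,\qquad \xi_v+\xi_u+\xi_{u'},\qquad \xi_u\eta_h+\lambda_h\xi_u,\qquad \xi_v+\xi_u\eta_h+\xi_u. \]
(In the last case $\xi_v\eta_h$ is dead, because $z_v$ is not the input of a multiplication.) Taken in program order, each introduces one new live monomial with coefficient $1$, and none introduces $\xi_0$. So the step columns, the dead monomials and $\xi_0$ are linearly independent. By induction, $\xi_v\equiv z_v\xi_0$ modulo the span of the step columns and dead monomials. The final column $\xi_L$ therefore lies in the span of the others iff $F(\lambda)=0$.
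\end{proof}

\begin{proof}[Proof of (c)]
A coloring is not forcing iff there exist a realization $\mm$ and $w\ne0$ with $w^\top\hset(\mm)^\top\hset(\mm)w=0$. By~\eqref{eq:gram} this is an existential sentence of polynomial length. So the problem is in $\forall\rset$.

It is $\exists\rset$-complete to decide whether an integer polynomial $P(y_1,\ldots,y_s)$ of degree at most $4$ has a real zero~\cite{SS}. Let $F=P(\lambda_1-\lambda_2,\ldots,\lambda_{2s-1}-\lambda_{2s})$. Then $P$ has a real zero iff $F$ has a zero in $(\rset-\{0,1\})^{2s}$. Building the coefficients of $F$ by repeated doubling gives a program of polynomial length, and the coloring in (b) has $O(L)$ rows and columns.
\end{proof}

\section{One Step Past the NAE Condition: Proof of Theorem~\ref{thm:pos}}\label{sec:positive}
A \emph{circuit} is a minimal set of columns that is dependent in $\hset(\mm)$. The next lemma is a form of the invariance argument of~\cite{GS}, and is also a special case of~\cite{MZ}.

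\begin{lemma}\label{lem:grow}
Restrict $\mm$ to a circuit $C$, and let $U_R=\Span\{\mm_S:S\subseteq R\}\subseteq\rset^C$. If $i\in\nae(C)-R$ then $\dim U_{R\cup\{i\}}>\dim U_R$.
\end{lemma}
\begin{proof}
Otherwise $\mm_i\odot U_R\subseteq U_R$. The whole row space $U$ is then the sum of the spaces $\mm_S\odot U_R$ over $S$ disjoint from $R\cup\{i\}$, so $\mm_i\odot U\subseteq U$. Now $U=w^\perp$ for a vector $w$ with no zero entry. It follows that $\mm_i\odot w$ is a multiple of $w$, so $\mm_i$ is constant on $C$.
\end{proof}

If $C\cap D\ne\emptyset$, then $\nae(C\cup D)=\nae(C)\cup\nae(D)$ and $\nae(C\cap D)\subseteq\nae(C)\cap\nae(D)$. Hence
\begin{equation}\label{eq:sub} \ep(C\cup D)+\ep(C\cap D)\le\ep(C)+\ep(D). \end{equation}

\begin{proof}[Proof of (a)]
Suppose a realization has a circuit $C$. Adding the nonconstant rows one at a time, Lemma~\ref{lem:grow} gives
\[ |C|-1=\dim U_{\nae(C)}\ge|\nae(C)|+1\ge|C|-1. \]
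So $\ep(C)=-2$, and in whatever order the rows are added, each raises the dimension by exactly one. In particular, any two nonconstant rows $u,v$ satisfy a nontrivial relation $a\One+bu+cv+d\,u\odot v=0$ on $C$. If $ad\ne bc$ then $v$ is a M\"obius image of $u$, and their partitions agree. If $ad=bc$ then the relation factors into an affine function of $u$ times an affine function of $v$, and a class of each covers $C$. A constant row is compatible with every row.

Conversely, let $C$ be as in the statement. Choose a realization in which rows with the same partition of $C$ are identical on $C$, and restrict it to $C$. Nonconstant rows $u,v$ with different partitions satisfy $(u-a\One)\odot(v-b\One)=0$ for some $a,b$, so $u\odot v\in\Span(\One,u,v)$. By induction on $|S|$, each $\mm_S$ is a combination of $\One$ and products of identical nonconstant rows. A group of $s$ identical rows contributes at most $s$ such products. So the rank on $C$ is at most $1+|\nae(C)|=|C|-1$.

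For the algorithm, fix a column $j$. By~\eqref{eq:sub}, $\ep$ is submodular on the sets containing $j$. It therefore has a unique smallest minimizer $C_j$ among them, which can be found in polynomial time~\cite{GLS}. If a witness $C$ contains $j$ then $C$ is a minimizer, so $C_j\subseteq C$ and $\ep(C_j)=-2$. Compatibility passes to subsets, so it suffices to test $C_1,\ldots,C_k$.
\end{proof}

\begin{proof}[Proof of (b)]
Delete rows until no further deletion leaves a forcing coloring. For each remaining row $i$, some realization of the other rows has a circuit $C_i$. Row $i$ is nonconstant on $C_i$, or the dependency would survive its return.

Let $\nae'$ and $\ep'$ refer to the rows other than $i$, and let $D$ be a nonempty proper subset of $C_i$. The columns in $D$ are independent, so $\dim U_{\nae'(D)}\ge|D|$. Lemma~\ref{lem:grow} now gives
\[ |C_i|-1\ge|D|+|\nae'(C_i)|-|\nae'(D)|. \]
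Hence $\ep(C_i)=\ep'(C_i)+1\le\ep'(D)\le\ep(D)$. By~\eqref{eq:sub}, $\ep(K\cup C_i)\le\ep(K)$ for every $K$ that meets $C_i$.

Each connected component $K$ of the hypergraph $\{C_i\}$ can be grown from a single column by such unions. So $\ep(K)\le-1$. Every row is nonconstant on some component, and the number of rows is at most $\sum_K(|K|-1)\le k-1$.
\end{proof}

\section{Motivation, and a Lower Bound for Identification}\label{sec:motivation}
A mixture of $k$ product distributions on bits $X_1,\ldots,X_n$ is given by a probability vector $\rho\in\rset^k$ and a matrix $\mm\in[0,1]^{n\times k}$. One draws $j$ from $\rho$, and then sets each $X_i$ to $1$ independently with probability $\mm_i^j$. The moments $\Pr(X_i=1\text{ for all }i\in S)$ are the entries of $\hset(\mm)\rho$. This is how Hadamard extensions enter the learning and identification algorithms of~\cite{CM,GMRS,GJMRS}.

The coloring of $\mm$ records which components each observable distinguishes. Call a coloring \emph{identifying} if, for every realization with entries in $[0,1]$ and every strictly positive $\rho$, the moments determine $(\mm,\rho)$ among all mixtures of at most $k$ components, up to the order of the components.

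A coloring with $2k-1$ separated rows is identifying~\cite{TMM}. More generally, the uniqueness theorem of~\cite{LP} shows that it suffices to have $|\nae(C)|\ge2|C|-1$ whenever $|C|\ge2$. Hardness is known for related problems with numerical input, such as tensor rank~\cite{Hastad} and identifiability of hidden Markov models~\cite{ZJ}. Our construction gives hardness from the coloring alone, within an additive constant of both sufficient conditions.

\begin{theorem}\label{thm:ident}
It is coNP-hard to decide whether a coloring is identifying, even if it consists of $2k-11$ separated rows and four others, and $|\nae(C)|\ge2|C|-7$ for every nonempty $C$.
\end{theorem}
\begin{proof}
Add $k$ separated rows to $\chi_G$. All $2k-7$ rows are nonconstant on any four columns, which gives the stated inequality. We show that the result is identifying iff $G$ is not $3$-colorable.

Suppose $G$ is not $3$-colorable. Divide the rows into three groups: those of $\chi_G$, then $k-1$ new rows, then the last new row. In any realization the Hadamard extensions of the first two groups have full column rank, by Lemma~\ref{lem:sound} and the NAE theorem. In that of the third group every two columns are independent. Kruskal's theorem~\cite{Kruskal} states that a sum of $k$ rank-one $3$-tensors has no other expression with at most $k$ terms if the Kruskal ranks of its three factor matrices total at least $2k+2$. (The Kruskal rank is the largest $r$ such that every $r$ columns are independent.) Here they total $k+k+2$. So the moments determine the columns of $\hset(\mm)$, each scaled by its weight $\rho_j$. The entries indexed by $\emptyset$ and by singletons then give $\rho$ and $\mm$.

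Suppose $G$ is $3$-colorable. Take the $k$ values of $t$ from Lemma~\ref{lem:complete}, none of which is $\pm1/\sqrt3$. List them in increasing order and interlace them with $k$ more reals,
\[ t_1<t_1'<t_2<\cdots<t_k<t_k',\qquad t_j'\ne\pm1/\sqrt3. \]
At these $2k$ points evaluate the four functions~\eqref{eq:f}, the two functions $1/(1\pm\sqrt3\,t)$, and $2k-13$ copies of $t$. Call the resulting matrix $\mm$ on the $t_j$, and $\mm'$ on the $t_j'$. Then $\mm$ realizes our coloring.

The degrees sum to $2k-2$, and the product of the denominators is $Q=(1+t^2)^3(1-3t^2)^2$, which is positive at all $2k$ points. So the dependency in Lemma~\ref{lem:curve} alternates in sign. After scaling, it reads
\[ \hset(\mm)\rho=\hset(\mm')\rho' \]
with $\rho,\rho'$ strictly positive and $\sum_j\rho_j=1$. The row $S=\emptyset$ gives $\sum_j\rho'_j=1$. Finally, apply to each row of the joint matrix $(\mm\ \mm')$ an invertible affine map that brings its entries into $(0,1)$. This preserves the coloring and the row space of the Hadamard extension. We obtain two mixtures with equal moments and no component in common.
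\end{proof}

\end{document}
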